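# Minimax Tracking of Non-Variational Equilibria in Aggregative Games with Feedback Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online algorithms for aggregative games (AGs) with a shared constraint are usually analyzed against the variational generalized Nash equilibrium (GNE). Their guarantees are void when that point moves quickly, even if another GNE stands still. This paper determines what can be achieved when some unknown sequence of GNEs moves slowly. We consider $N$ players with Lipschitz costs and constraints, strategies and aggregates of fixed dimension, and GNEs with bounded player-specific multipliers. The functions are revealed in full and reach all players after a total delay $\Delta$. If some GNE sequence has per-player variation at most $P-1$ over $T$ rounds, the minimax cumulative per-player Nash gap plus constraint violation is $\min\{\sqrt N\Delta P,\sqrt{\Delta PT},T\}$, up to powers of $\log T$. It falls to $\min\{\Delta P,T\}$ when the constraint changes only through its capacity. The upper bounds need neither convexity nor monotonicity, and the lower bounds hold for strongly monotone quadratic games. The optimal algorithm is randomized and takes exponential time. No polynomial-time algorithm matches it in general unless NP = RP. Efficient algorithms are given for large strongly convex games, with error floor $N^{-1/2}$, and for a class of monotone scalar capacity-sharing games.**

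***Index Terms*—Aggregative games, feedback delays, minimax regret, non-variational generalized Nash equilibrium.**

## I. INTRODUCTION

Aggregative games model markets and networks in which each player responds to an average of all decisions. When the players also share a limited resource, the natural solution is a generalized Nash equilibrium (GNE) [2]. Such equilibria are far from unique. Even in a strongly monotone game with one binding constraint, they typically form a set of dimension $N-1$, because each player may put its own price on the resource. The variational GNE (v-GNE) is the point at which these prices agree.

Work on dynamic environments has concentrated on that point. Fixed constraints were treated in [3] and time-varying ones in [4]. Liu, Lu, Xiao, Wei and Zheng [1] introduced the AG model with time-varying constraints and a feedback delay $\tau$, and [5] considered delays in multi-cluster games. The bounds stated in [1] are sublinear when $\tau=o(T^{l})$ and the v-GNE has variation $o(T^{1-2l})$, for some $l<1/2$. The tracking results in [6], [7] also concern a unique solution. However, the v-GNE redistributes the resource whenever relative marginal costs change. It can fluctuate unpredictably while another allocation remains an equilibrium forever (Section IV).

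It is therefore natural to assume only that *some* equilibrium moves slowly. The difficulty is that solving past games does not reveal which one. In two-player zero-sum games, the equilibrium gap was bounded in terms of the slowest equilibrium sequence in [8], [9], but those bounds also require slowly varying payoffs. Algorithms for metrical task systems [10], applied to a discretized joint strategy space, lose a factor of order $N^2$ up to logarithms. Convex body chasing [11] loses a factor of order $N$ and needs convex sets, which GNE sets generally are not.

This paper settles the question for the games of [1], with full function feedback and unrestricted messages. Let $\Delta$ be the sum of the feedback and network delays. Let $P-1$ be the per-player variation of any GNE sequence with bounded multipliers. The contributions are as follows.

1) For Lipschitz AGs of fixed dimensions, one algorithm has cumulative per-player Nash gap and violation $\tilde O(\min\{\sqrt N\Delta P,\sqrt{\Delta PT}\})$, without knowing $P$. The second term does not depend on the population size. No bound on the variation of the functions is assumed.
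2) This rate is optimal up to powers of $\log T$, for all $N$, $P$ and $\Delta\le T$. If the constraint changes only through its capacity, the optimal rate is $\min\{\Delta P,T\}$. This identifies the cost of the general time-varying constraints in [1].
3) Attaining the general rate is NP-hard. Under strong convexity, an efficient algorithm that uses only network averages has vanishing average error as $N\to\infty$ and $\Delta P/T\to0$. For a class of scalar games containing the simulation of [1], an explicit deterministic recursion achieves $O(\Delta P\log N)$ for every horizon.

Section II states the problem, Section III gives the results, Section IV works out an example, and Section V concludes. Proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the $\ell_1$ norm, $[z]_+=\max\{z,0\}$ componentwise, and $\mathbf 1$ is the all-ones vector. A point is identified with its point mass. We put $\ell=\lceil\log_2(2T)\rceil$, and $\tilde O$ hides powers of $\ell$. Constants $C$ depend only on the parameters $d,m,L,\Lambda$ below and may change from line to line.

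## II. PROBLEM FORMULATION

There are $N\ge2$ players, who communicate over time-varying digraphs $\mathcal G_t$.

### A. AG with feedback delays

Player $i$ chooses $x_i\in\Omega_i$, and $\Omega=\prod_i\Omega_i$. The aggregate is $s(x)=\frac1N\sum_i\varphi_i(x_i)\in\mathbb R^m$. As in [1], the problem of player $i$ in round $t$ is

$$\min_{x_i\in\Omega_i}J_{i,t}(x)=h_{i,t}(x_i,s(x))\quad\text{s.t.}\quad g_t(x)=\sum_{j=1}^Ng_{j,t}(x_j)\le0.\tag{1}$$

We speak of *fixed usage* if $g_{i,t}=g_i-b_{i,t}$, where $g_i$ is time-invariant and $b_{i,t}$ is a number. The prosumer example of [1] has fixed usage.

In round $t$, each player first selects $x_{i,t}$. If $t>\tau$, it then observes the functions $h_{i,t-\tau}$ and $g_{i,t-\tau}$. Finally it sends messages over $\mathcal G_t$. The sequence of games is arbitrary but fixed before play. The horizon, the constants and all time-invariant data are known.

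A feasible $u\in\Omega$ is a *$\Lambda$-GNE* of round $t$ if there are $\lambda_i\in[0,\Lambda]$ such that, for every $i$,

$$\lambda_ig_t(u)=0,\qquad u_i\in\arg\min_{y\in\Omega_i}\{J_{i,t}(y,u_{-i})+\lambda_ig_{i,t}(y)\}.\tag{2}$$

In convex games these are the players' KKT conditions. The v-GNE is the case $\lambda_1=\dots=\lambda_N$. For any sequence $u_1,\dots,u_T\in\Omega$, define

$$P(u)=1+\frac1N\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$

### B. Assumptions for the AG model

*Assumption 1:* Any $D\ge1$ consecutive exchanges suffice to relay a message from each player to all others.

The $Q$-connectivity assumption of [1] gives $D=(N-1)Q$. Put $\Delta=\tau+D$ and assume $\Delta\le T$. By relaying, every player can know the game of round $t$ before acting in round $t+\Delta$.

*Assumption 2:* Each $\Omega_i\subset[-1,1]^d$ is nonempty and compact. Each $h_{i,t}$ is $L$-Lipschitz on $[-1,1]^d\times\mathbb R^m$. The maps $\varphi_i$ and $g_{i,t}$ are $L$-Lipschitz and bounded in norm by $L$ on $[-1,1]^d$.

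Lipschitz functions given on smaller domains can be extended, at the cost of a constant factor in $L$.

### C. Two metrics

Since no equilibrium is singled out, we measure the incentive to deviate from the profile actually played. Define the Nash gap

$$\Gamma_t(x)=\max_{y\in\Omega}\Big\{\sum_i\big(J_{i,t}(x)-J_{i,t}(y_i,x_{-i})\big):\ \sum_i[g_{i,t}(y_i)-g_{i,t}(x_i)]_+\le[-g_t(x)]_+\Big\}.$$

This is a Nikaido–Isoda gap in which players may divide unused capacity but cannot take capacity from one another. It is nonnegative and bounds the gain from every feasible unilateral deviation. A feasible $x$ is a GNE exactly when $\Gamma_t(x)=0$. The two metrics are

$$\mathcal R^T=\frac1N\sum_{t=1}^T\Gamma_t(x_t),\qquad\mathcal R_g^T=\frac1N\sum_{t=1}^T[g_t(x_t)]_+.\tag{3}$$

Unlike the metrics of [1], they allow no cancellation between rounds. Moreover, $N\mathcal R^T$ bounds each player's dynamic regret against the actual play of its opponents.

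We also need a Lipschitz upper bound on the summands of (3). For $z\in[-1,1]^d$ and $\sigma\in\mathbb R^m$, let

$$\rho^\lambda_{i,t}(z,\sigma)=\max_{y\in\Omega_i}\Big\{h_{i,t}(z,\sigma)-h_{i,t}\Big(y,\sigma+\frac{\varphi_i(y)-\varphi_i(z)}N\Big)-\lambda[g_{i,t}(y)-g_{i,t}(z)]_+\Big\}.$$

Write $\bar g_t=g_t/N$ and $\bar\rho_t^\lambda(x,\sigma)=\frac1N\sum_i\rho^\lambda_{i,t}(x_i,\sigma)$. The *residual* is

$$e_t(x)=[\bar g_t(x)]_++\min_{\lambda\in\{0,\Lambda\}}\big\{\lambda[-\bar g_t(x)]_++\bar\rho^\lambda_t(x,s(x))\big\}.\tag{4}$$

By Lemma 1, it vanishes at every $\Lambda$-GNE and is at most a constant $C_e$.

## III. MAIN RESULTS

### A. The minimax rate

The algorithm maintains distributions over joint profiles. It compares them only through short random summaries, called sketches.

Let $X=\prod_iX_i$, where $X_i\subset\Omega_i$ is a finite $1/T$-net. For $\xi\in[0,1)$ and $j\ge1$, put $q_j(z)=2^{-j}\lfloor2^jz+\xi\rfloor$ componentwise, and put $q_0\equiv0$.

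A *sketch of order* $k\in\{1,\dots,\ell\}$ is specified by $\omega=(\xi,\chi)$. Here $\xi$ is uniform, and the $\chi_{ij}$, for $1\le i\le N$ and $1\le j\le k$, are Bernoulli variables. All are independent, and $\chi_{ij}$ has mean

$$\theta_{kj}=\begin{cases}\min\{1,\ell^24^{k-j}/N\}&\text{in the general version},\\ \min\{1,\ell\,2^{k-j}/N\}&\text{in the fixed-usage version}.\end{cases}\tag{5}$$

The word $Z_\omega(x)$ has one symbol $(q_j(x_i),q_{j-1}(x_i))$ for each pair with $\chi_{ij}=1$. The fixed-usage version appends the symbol $q_k\big(s(x),\frac1N\sum_ig_i(x_i)\big)$. Each symbol lies in a fixed grid of at most $2^{C\ell}$ points.

The noisy word $\tilde Z_\omega(x)$ is obtained by resampling each symbol uniformly from its grid, independently with probability $\delta=32^{-\ell}$. For a distribution $p$ on $X$, let $M_\omega p$ be the law of $\tilde Z_\omega(x)$ when $x\sim p$.

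Lemma 2 provides a constant $C_0$ and an estimate $\hat e_{t,\omega}$ of the residual, computed from a word. Let $\mathbb P_k$ and $\mathbb E_k$ refer to sketches of order $k$. For $n=1,\dots,\ell$, define

$$\begin{aligned}c_{n,t}(x)&=\sum_{k=1}^n2^{-k}\,\mathbb P_k\big\{\hat e_{t,\omega}(\tilde Z_\omega(x))>2C_02^{-k}\big\},\\ \mathcal D_n(p,p')&=\sum_{k=1}^n2^{-k}\,\mathbb E_k\,\mathrm{KL}(M_\omega p\,\|\,M_\omega p').\end{aligned}$$

Fix $x^0\in X$ and set $p_{n,t}=x^0$ for $t\le\Delta$. With a common tie-breaking rule, every player computes

$$p_{n,t+\Delta}\in\arg\min_p\big\{\langle c_{n,t},p\rangle+\mathcal D_n(p,p_{n,t})\big\}.\tag{6}$$

In round $t$, an index $n$ is drawn with probability proportional to

$$\exp\Big(-C_e^{-1}\sum_{t'<t,\ t'\equiv t\ (\mathrm{mod}\ \Delta)}\langle e_{t'},p_{n,t'}\rangle\Big).\tag{7}$$

Then $x_t\sim p_{n,t}$ is drawn, and each player plays its component. Player 1 broadcasts the random numbers $\Delta$ rounds in advance.

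*Remark 1:* Several ingredients are known. The sampling rule adapts precision sampling [13] and multilevel Monte Carlo [14]. The noise plays the role of fixed share [15], entropies at several scales appear in [10], and interleaving handles delays as in [16]. The additional idea is to regularize by the entropy of sketches from which equilibrium can be tested. Tracking then costs the number of sketch symbols that change, which can be far smaller than the number of players that move.

*Theorem 1:* Under Assumptions 1 and 2, algorithm (6)–(7) satisfies, simultaneously for all sequences $u\in\Omega^T$,

$$\mathbb E[\mathcal R^T+\mathcal R_g^T]\le C\min\Big\{\ell^3\sqrt N\,\Delta P(u),\ \sqrt{\ell^3\Delta P(u)T}\Big\}+C\sum_{t=1}^Te_t(u_t).$$

With fixed usage, the fixed-usage version satisfies the same bound with the minimum replaced by $\ell^4\Delta P(u)$. The last sum is zero for every sequence of $\Lambda$-GNEs.

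*Proof:* See Appendix B.

*Theorem 2:* Let $N\ge2$, $\tau\ge0$, $D\ge1$, $T\ge\Delta$ and $P\ge1$. For every randomized algorithm, there is an instance satisfying Assumptions 1 and 2 with $d=m=1$ and $L=\Lambda=3$ that has a $\Lambda$-GNE sequence with $P(u)\le P$, and on which

$$\mathbb E[\mathcal R^T+\mathcal R_g^T]\ge c\min\{\sqrt N\Delta P,\ \sqrt{\Delta PT},\ T\}.$$

Here $c>0$ is absolute. The costs are quadratic, the pseudo-gradient is strongly monotone, and the constraint is linear and strictly feasible. With fixed usage, the statement holds with the bound $c\min\{\Delta P,T\}$.

*Proof:* See Appendix C.

The metrics never exceed $C_eT$, so for $L,\Lambda\ge3$ the two theorems match up to powers of $\ell$. In particular, sublinear metrics are achievable uniformly in $N$ if $(\tau+D)P=o(T/\log^3T)$. They cannot be guaranteed unless $(\tau+D)P=o(T)$.

*Remark 2:* The algorithm of [1] uses gradients and short messages, whereas (6) uses whole functions. With our information, replaying a $\Delta$-round-old v-GNE $x^v_{t-\Delta}$ with multiplier at most $\Lambda$ gives $C\Delta P(x^v)$, by Lemma 1. Thus replacing the v-GNE by the slowest GNE sequence costs only logarithms under fixed usage. Under general time-varying constraints it costs a factor $\min\{\sqrt N,\sqrt{T/(\Delta P)}\}$, for $\Delta P\le T$.

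### B. Computation

The set $X$ is exponentially large in $N$. The next result shows that the computational cost cannot be made polynomial in general.

*Theorem 3:* Consider strongly monotone quadratic games with convex quadratic constraints, $d=m=1$, $L=3$, $\Delta=1$, and a constant sequence of $2$-GNEs. Unless NP = RP, no randomized algorithm running in time polynomial in $N$ and $T$ guarantees $\mathbb E[\mathcal R^T+\mathcal R_g^T]\le N^aT^{1-1/a}$ for a constant $a\ge1$.

*Proof:* See Appendix D.

Under strong convexity, errors above the mean-field level $N^{-1/2}$ can be reached efficiently.

*Assumption 3:* The sets $\Omega_i$ are convex. For $\sigma\in[-L,L]^m$, the function $h_{i,t}(\cdot,\sigma)$ is $1/L$-strongly convex on $\Omega_i$, and its minimizer $\hat x_{i,t}(\sigma)$ is $L$-Lipschitz in $\sigma$.

Put $\gamma_t(\sigma)=\frac1N\sum_ig_{i,t}(\hat x_{i,t}(\sigma))$ and

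$$\phi_{i,t}(z,\sigma)=\Big(\varphi_i(z)-\sigma,\ \ g_{i,t}(z)+[-\gamma_t(\sigma)]_+,\ \ \rho^\Lambda_{i,t}(z,\sigma)+[g_{i,t}(z)-g_{i,t}(\hat x_{i,t}(\sigma))]_+\Big).$$

Fix $\epsilon\in(0,1]$. For each $\sigma$ in an $\epsilon$-net of $[-L,L]^m$, player $i$ keeps a distribution $p_i^\sigma$ on an $\epsilon$-net of $\Omega_i$. The players also keep a common distribution over $\sigma$. To act, they draw a common $\sigma$ and then independently draw $x_i\sim p_i^\sigma$.

When the feedback of round $t$ arrives, they form

$$v_t^\sigma=\frac1N\sum_i\mathbb E_{z\sim p_i^\sigma}\phi_{i,t}(z,\sigma).\tag{8}$$

All distributions are updated by exponential weights, tuned as in Lemma 5 for $W=\lceil\epsilon^{-2}\rceil$ steps. The loss for $p_i^\sigma$ is $\langle\operatorname{sign}v_t^\sigma,\phi_{i,t}(\cdot,\sigma)\rangle$, and the loss of $\sigma$ is $\|v_t^\sigma\|$. One copy runs on each residue class modulo $\Delta$ and restarts after $W$ updates.

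Per round, each player solves $O(\epsilon^{-d-m})$ problems over its own strategy set. Apart from the common random number, it needs only the network average of a vector with $O(\epsilon^{-m})$ entries.

*Theorem 4:* Under Assumptions 1–3, this algorithm satisfies, for every sequence $u$ of $\Lambda$-GNEs,

$$\mathbb E[\mathcal R^T+\mathcal R_g^T]\le C\Big(\epsilon T\sqrt{\ln(2/\epsilon)}+\frac{\Delta P(u)}{\epsilon^2}+\frac T{\sqrt N}\Big).$$

*Proof:* See Appendix E.

### C. Capacity sharing

The following class contains the simulation example of [1], after rescaling.

*Assumption 4:* $\Omega_i=[\underline x_i,\bar x_i]$, $\varphi_i(x_i)=x_i$, $g_{i,t}=x_i-b_{i,t}$, and (1) is feasible. Each $h_{i,t}$ is continuously differentiable, and $H_{i,t}=\partial_1h_{i,t}+\frac1N\partial_2h_{i,t}$ is strictly increasing in its first argument. The map $x\mapsto(H_{i,t}(x_i,s(x)))_i$ is strictly monotone on $\Omega$.

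Let $r_{i,t}(\sigma)$ be the unique $r\in\Omega_i$ with $H_{i,t}(r,\sigma)(y-r)\ge0$ for all $y\in\Omega_i$. The scalar map $\frac1N\sum_ir_{i,t}$ has a unique fixed point $\sigma_t^0$ (Appendix F). Put

$$\sigma_t=\min\Big\{\sigma_t^0,\frac1N\sum_ib_{i,t}\Big\},\qquad\tilde r_{i,t}=r_{i,t}(\sigma_t)-\sigma_t.$$

The state is a baseline $a_t\in\mathbb R^N$ and a probability vector $w_t$. For $t\le\Delta$, set $a_t=0$ and $w_t=\mathbf 1/N$, and play arbitrarily. Write $S_t=-\mathbf 1^\top a_t$, $z_t=a_t+S_tw_t$ and $\pi_t=\frac12(w_t+\mathbf 1/N)$. With $0/0=0$, the algorithm is

$$\begin{aligned}\alpha_t&=[a_t-\tilde r_t]_+,&\beta_t&=[z_t-\tilde r_t]_+-\alpha_t,\\ a_{t+\Delta}&=a_t+\beta_t-\alpha_t,&w_{t+\Delta}&=w_t+\frac{\|\beta_t\|\pi_t-\beta_t}{2S_t},\\ y_t&=z_{t+\Delta}+\sigma_t\mathbf 1-\underline x,&x_{t+\Delta}&=\min\Big\{\bar x,\ \underline x+\frac{\mathbf 1^\top y_t}{\|[y_t]_+\|}[y_t]_+\Big\}.\end{aligned}\tag{9}$$

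It is local except for $\sigma_t$ and three network sums. The moving baseline and shifted weights are due to Bansal and Coester [12], who gave a continuous-time algorithm for metric allocation. Recursion (9) is a discrete variant.

*Theorem 5:* Let Assumptions 1, 2 and 4 hold, and let $\mathcal X_t^*$ be the set of all GNEs of round $t$. For every $T$ and every sequence $u_t\in\mathcal X_t^*$, algorithm (9) satisfies

$$\frac1N\sum_{t=1}^T\operatorname{dist}(x_t,\mathcal X_t^*)+\mathcal R^T+\mathcal R_g^T\le C\Delta P(u)\ln(2N).$$

*Proof:* See Appendix F.

By Lipschitz continuity, the same bound holds for the player average of the regrets defined in [1], if the benchmark is a GNE nearest to $x_t$.

## IV. AN EXAMPLE

Fix an unknown $u\in[-\frac12,\frac12]^N$ and independent fair bits $\lambda_{i,t}$. Take $\Omega_i=[-1,1]$, $s(x)=\frac1N\sum_ix_i$, the constraint $\sum_ix_i\le\sum_iu_i$, and

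$$J_{i,t}(x)=x_i^2-\big(2u_i+s(u)/N+\lambda_{i,t}\big)x_i+\tfrac12s(x)^2.$$

These costs have the form simulated in [1]. When the constraint binds, the marginal cost of player $i$ is $2(x_i-u_i)-\lambda_{i,t}$. Hence $u$ is a GNE in every round, with multipliers $\lambda_{i,t}$.

The v-GNE is $x^v_{i,t}=u_i+(\lambda_{i,t}-\bar\lambda_t)/2$, where $\bar\lambda_t$ is the average bit. Its expected variation is of order $NT$, so the bounds of [1] are not sublinear.

Following the v-GNE does fail here. Suppose the players use $x^v_{t-\Delta}$. A player with $\lambda_{i,t-\Delta}=1$ and $\lambda_{i,t}=0$ gains at least $(1-\bar\lambda_{t-\Delta})^2/5$ by lowering its strategy. This event has probability $1/4$, and on it the conditional mean of $1-\bar\lambda_{t-\Delta}$ is at least $1/4$. Thus $\mathbb E\mathcal R^T\ge(T-\Delta)/320$. In contrast, algorithm (9) keeps both metrics below $C\Delta\ln(2N)$ for all $T$.

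## V. CONCLUSIONS

With full delayed feedback, one slowly moving GNE sequence with bounded multipliers suffices to keep a Lipschitz AG near equilibrium. The sequence need not be variational or known, and the population may be arbitrarily large. The minimax rate was determined up to powers of $\log T$, for both general and fixed usage. It remains open which rates are possible with gradient feedback alone, and whether Theorem 4 is optimal among efficient algorithms.

## VI. APPENDIX

### A. Preliminary lemmas

*Lemma 1:* The functions $\rho^\lambda_{i,t}$, $\lambda\in\{0,\Lambda\}$, are $C$-Lipschitz and take values in $[0,C]$ on $\Omega_i\times\mathbb R^m$. For $x,x'\in\Omega$,

$$\frac{\Gamma_t(x)+[g_t(x)]_+}N\le e_t(x)\le C_e,\qquad|e_t(x)-e_t(x')|\le\frac CN\|x-x'\|.$$

At a $\Lambda$-GNE $u$, we have $\rho^\Lambda_{i,t}(u_i,s(u))=0$ for all $i$, and $e_t(u)=0$. If $g_t(u)<0$, then also $\rho^0_{i,t}(u_i,s(u))=0$.

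*Proof:* The function $\rho^\lambda_{i,t}$ is a maximum of $C$-Lipschitz functions bounded above by $C$. The choice $y=z$ shows nonnegativity. The upper bound and the Lipschitz bound on $e_t$ follow, since $\|s(x)-s(x')\|\le L\|x-x'\|/N$.

For any $y$ admissible in $\Gamma_t(x)$, the gain of player $i$ is at most $\rho^\lambda_{i,t}(x_i,s(x))+\lambda[g_{i,t}(y_i)-g_{i,t}(x_i)]_+$. Summing over $i$ gives the lower bound on $e_t$.

At a $\Lambda$-GNE, (2) bounds this gain by $\lambda_i[g_{i,t}(y_i)-g_{i,t}(u_i)]_+$. Hence $\rho^\lambda_{i,t}(u_i,s(u))=0$ for $\lambda\ge\lambda_i$. If $g_t(u)=0$, take $\lambda=\Lambda$ in (4). Otherwise every $\lambda_i$ is zero, and we take $\lambda=0$. ∎

We use two elementary facts. For a constant $a>0$, let $\Sigma_{a,n}(z)=\sum_{j=1}^n2^{-j}1\{z>a2^{-j}\}$. Considering the first nonzero term gives, for $0\le z\le C$,

$$\Sigma_{a,n}(z)\le2z/a,\qquad z\le C\big(\Sigma_{a,n}(z)+2^{-n}\big).\tag{10}$$

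The second fact is Bernstein's inequality. A sum of independent centered terms, each bounded by $b$ and with total variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2by/3))$.

*Lemma 2:* There are a constant $C_0$ and functions $\hat e_{t,\omega}\ge0$ of the word, determined by $\omega$ and the game of round $t$, with the following property. For every $x\in\Omega$ and every order $k$, with probability at least $1-1/(4T)$, the value $\hat e=\hat e_{t,\omega}(Z_\omega(x))$ satisfies

$$\hat e\le C_0(e_t(x)+2^{-k}),\qquad e_t(x)\le C_0(\hat e+2^{-k}).\tag{11}$$

*Proof:* Condition on $\xi$. Note that $q_j(x_i)\in[-1,1]^d$ and $\|q_j(x_i)-x_i\|\le d2^{-j}$ for all $j\ge0$.

*General version.* For $C$-Lipschitz functions $f_1,\dots,f_N$, put

$$\hat f=\frac1N\sum_i\Big(f_i(0)+\sum_{j=1}^k\frac{\chi_{ij}}{\theta_{kj}}\big(f_i(q_j(x_i))-f_i(q_{j-1}(x_i))\big)\Big).$$

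This is a function of the word. Its mean is $\frac1N\sum_if_i(q_k(x_i))$, which is within $C2^{-k}$ of $\frac1N\sum_if_i(x_i)$.

The $j$th difference is at most $C'2^{-j}$ in absolute value, and only terms with $\theta_{kj}<1$ are random. By (5), each centered random term is bounded by

$$\frac{C'2^{-j}}{N\theta_{kj}}=\frac{C'2^{j-2k}}{\ell^2}\le\frac{C'2^{-k}}\ell.$$

Their total variance is at most

$$\sum_{j:\,\theta_{kj}<1}\frac{C'^24^{-j}}{N\theta_{kj}}\le\frac{C'^24^{-k}}\ell.$$

Hence, for $a\ge6$, the error of $\hat f$ exceeds $Ca2^{-k}$ with probability at most $2\exp(-a\ell)$.

Apply this estimator to $\bar g_t(x)$ and to the coordinates of $s(x)$. Round the estimate of $s(x)$ to a point $\sigma\in2^{-k}\mathbb Z^m$, and apply the estimator to $\bar\rho_t^0(x,\sigma)$ and $\bar\rho_t^\Lambda(x,\sigma)$. Substitute the estimates in (4), and let $\hat e$ be the positive part of the result.

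The point $\sigma$ depends on $\chi$. However, when the estimate of $s(x)$ is accurate, $\sigma$ belongs to the deterministic set of at most $Ca^m$ grid points within $Ca2^{-k}$ of $s(x)$. A union bound over this set gives $|\hat e-e_t(x)|\le Ca2^{-k}$, except with probability $Ca^m\exp(-a\ell)$. This probability is at most $1/(4T)$ for a large constant $a$.

*Fixed-usage version.* The appended symbol gives $\bar g_t(x)$ within $2^{-k}$. It also gives $\sigma=q_k(s(x))$, which does not depend on $\chi$.

Write $\rho_i=\rho^\lambda_{i,t}(x_i,\sigma)$. Choose $C'$ such that replacing $x_i$ by $q_j(x_i)$ changes $\rho_i$ by at most $C'2^{-j}$. Put

$$\hat\rho=\frac1N\sum_{i,j}\frac{\chi_{ij}}{\theta_{kj}}2^{-j}\,1\big\{\rho^\lambda_{i,t}(q_j(x_i),\sigma)>2C'2^{-j}\big\}.$$

Its mean $\mu$ lies between $\frac1N\sum_i\Sigma_{3C',k}(\rho_i)$ and $\frac1N\sum_i\Sigma_{C',k}(\rho_i)$. By (10), $\mu\le C\bar\rho_t^\lambda(x,\sigma)$ and $\bar\rho_t^\lambda(x,\sigma)\le C(\mu+2^{-k})$.

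Each random term lies in $[0,b]$ with $b=2^{-k}/\ell$, so the variance is at most $b\mu$. Bernstein's inequality gives $|\hat\rho-\mu|\le\mu/2+a2^{-k}$, except with probability $2\exp(-a\ell/5)$. Take $a$ large, and define $\hat e$ by substituting the estimates for both values of $\lambda$ in (4). All terms of (4) are nonnegative, and $\|\sigma-s(x)\|\le m2^{-k}$. This yields (11). ∎

*Lemma 3:* For all $x\in X$,

$$c_{n,t}(x)\le2e_t(x)+1/T,\qquad e_t(x)\le C\big(c_{n,t}(x)+2^{-n}\big).$$

*Proof:* By (5), the expected number of symbols is at most $8^\ell$. Thus some symbol is resampled with probability at most $4^{-\ell}\le1/(4T)$.

By Lemma 2, the $k$th probability in $c_{n,t}(x)$ is therefore at most $1/(2T)$ if $e_t(x)\le2^{-k}$. It is at least $1/2$ if $e_t(x)>C_12^{-k}$, where $C_1=C_0(2C_0+1)$. Hence

$$\tfrac12\Sigma_{C_1,n}(e_t(x))\le c_{n,t}(x)\le\Sigma_{1,n}(e_t(x))+1/T,$$

and (10) completes the proof. ∎

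*Lemma 4:* For all $u,u'\in X$ and every distribution $p$,

$$\mathcal D_n(u',p)-\mathcal D_n(u,p)\le G_n\|u-u'\|/N.$$

Here $G_n=C\ell^3\min\{\sqrt N,2^n\}$ in the general version, and $G_n=C\ell^4$ in the fixed-usage version.

*Proof:* Fix $\omega$. Changing one symbol of a word changes its probability under any $M_\omega x$ by a factor at most $2^{C\ell}/\delta$. The same holds for the mixture $M_\omega p$. So $\ln M_\omega p$ is $C\ell$-Lipschitz in the Hamming distance $d_H$.

The laws $M_\omega u$ and $M_\omega u'$ have equal entropy. Coupling them with the same noise gives

$$\mathrm{KL}(M_\omega u'\|M_\omega p)-\mathrm{KL}(M_\omega u\|M_\omega p)\le C\ell\,d_H(Z_\omega(u),Z_\omega(u')).$$

Since $\xi$ is uniform, $\mathbb P\{q_j(z)\ne q_j(z')\}\le2^j\|z-z'\|$. The sampled symbols therefore contribute at most $2\|u-u'\|\sum_j\theta_{kj}2^j$ to $\mathbb E_kd_H$.

In the general version, put $A=\ell^24^k/N$. Then $\sum_{j\ge1}\min\{2^j,A2^{-j}\}\le\min\{4\sqrt A,A\}$, so

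$$N2^{-k}\sum_j\theta_{kj}2^j\le\min\{4\ell\sqrt N,\ \ell^22^k\}.$$

In the fixed-usage version, the left side is at most $\ell^2$. The appended symbol changes with probability at most $C2^k\|u-u'\|/N$. Summing over $k\le n\le\ell$ proves both bounds. ∎

*Lemma 5 ([17, Theorems 2.2 and 2.4]):* Consider exponential weights on $K$ alternatives with losses in $[0,1]$, and let $L^*$ be the least cumulative loss of an alternative. With learning rate $1$, the expected cumulative loss is at most $2(L^*+\ln K)$. Over at most $W$ steps with rate $\sqrt{8\ln K/W}$, it is at most $L^*+\sqrt{(W/2)\ln K}$.

### B. Proof of Theorem 1

Round each $u_t$ to $X$. This increases $P(u)$ by at most $2$ and, by Lemma 1, increases $\sum_te_t(u_t)$ by at most $C$. We may thus assume $u_t\in X$.

Fix $n$, and abbreviate $p=p_{n,t}$ and $p^+=p_{n,t+\Delta}$. The function $\mathcal D_n$ is the Bregman divergence of the weighted sum of the negative entropies of $M_\omega p$. That sum is convex in $p$. It is smooth on the simplex, because there are finitely many distinct matrices $M_\omega$ and their entries are positive. The optimality condition for (6) and the three-point identity give

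$$\langle c_{n,t},p^+\rangle+\mathcal D_n(p^+,p)\le c_{n,t}(u_t)+\mathcal D_n(u_t,p)-\mathcal D_n(u_t,p^+).\tag{12}$$

For distributions $\nu,\nu^+$ and an indicator function $\psi$, the Gibbs variational inequality gives

$$\langle\psi,\nu^+\rangle+\mathrm{KL}(\nu^+\|\nu)\ge-\ln\langle\exp(-\psi),\nu\rangle\ge\tfrac12\langle\psi,\nu\rangle.$$

Apply this to each sketch, with $\nu=M_\omega p$, $\nu^+=M_\omega p^+$ and $\psi=1\{\hat e_{t,\omega}>2C_02^{-k}\}$. After weighting and summing, the left side of (12) is at least $\frac12\langle c_{n,t},p\rangle$.

Now sum (12) over $t$. For $t\le\Delta$, Lemma 4 gives $\mathcal D_n(u_t,x^0)\le2dG_n$. For $t>\Delta$, it gives

$$\mathcal D_n(u_t,p_{n,t})-\mathcal D_n(u_{t-\Delta},p_{n,t})\le G_n\|u_t-u_{t-\Delta}\|/N.$$

The remaining divergence terms are nonpositive. Since $\sum_{t>\Delta}\|u_t-u_{t-\Delta}\|\le\Delta NP(u)$, Lemma 3 yields

$$\sum_t\langle e_t,p_{n,t}\rangle\le C\Big(\sum_te_t(u_t)+T2^{-n}+G_n\Delta P(u)\Big).\tag{13}$$

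Apply Lemma 5 to (7) on each residue class. Together with Lemma 1, it gives, for every $n$,

$$\mathbb E[\mathcal R^T+\mathcal R_g^T]\le2\sum_t\langle e_t,p_{n,t}\rangle+2C_e\Delta\ln\ell.$$

Taking $n=\ell$ in (13) proves the $\sqrt N$ bound and the fixed-usage bound.

For the remaining bound, put $V=\ell^3\Delta P(u)$. If $V\le T$, choose $n$ with $\sqrt{T/V}<2^n\le2\sqrt{T/V}$. Then $1\le n\le\ell$, and the last two terms of (13) total at most $C\sqrt{VT}$. If $V>T$, the bound $C_eT$ suffices. ∎

### C. Proof of Theorem 2

Let $\mathcal G_t$ be complete when $D$ divides $t$, and let it have no edges otherwise. Put

$$B=\max\{\tau+1,D\},\qquad I=\min\{\lfloor(P+1)/2\rfloor,\lfloor T/B\rfloor\}.$$

Then $\Delta/2\le B\le\Delta$ and $BI\ge\frac16\min\{\Delta P,T\}$. Let $K$ be the largest power of two not exceeding $\min\{N/2,T/(BI)\}$. Form $K$ groups of $M=\lfloor N/(2K)\rfloor$ active players, so that $N/4\le MK\le N/2$. The other players are idle.

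There are $I$ epochs, each consisting of $K$ blocks of $B$ rounds. The last game is repeated in any remaining rounds. Let $\mathsf A$ be a $K\times K$ Hadamard matrix. In each epoch, draw an independent $U$ uniformly from $(-1,1)^K$ and put $Y=\mathsf AU$.

In block $k$, let $a_i=\mathsf A_{kr}$ for a player in group $r$, and $a_i=0$ for an idle player. The game is

$$J_{i,t}=\tfrac12(x_i-2a_i)^2,\qquad g_t(x)=\sum_ia_ix_i-MY_k.$$

The constant $-MY_k$ is split equally among the private functions of the idle players. The stated regularity properties hold, and $x=-a$ is strictly feasible.

Set $u_i=U_r$ in group $r$ and $u_i=0$ for idle players. Then $g_t(u)=0$. Condition (2) holds with $\lambda_i=2-a_iu_i\in[1,3]$ for active players and $\lambda_i=0$ otherwise. Moreover, $P(u)\le2I-1\le P$.

We claim that $\Gamma_t(x)+[g_t(x)]_+\ge|g_t(x)|$. Indeed, $MY_k\le MK$, so the active players can absorb any slack by increasing $a_ix_i$. Each unit of increase gains at least $1$.

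By the choice of $B$, no active player receives the data of a block before its last decision in that block. Hence $\hat Y=M^{-1}\sum_ia_ix_{i,t}$ depends only on $Y_1,\dots,Y_{k-1}$ and on variables independent of $U$.

Let $\mathsf h_k$ be the conditional differential entropy of $Y_k$ given $Y_1,\dots,Y_{k-1}$. The Laplace law maximizes entropy for a given mean absolute value, so

$$\mathsf h_k\le\mathsf h(Y_k-\hat Y)\le\ln\big(6\,\mathbb E|Y_k-\hat Y|\big).$$

Since $|\det\mathsf A|=K^{K/2}$, the chain rule gives $\sum_k\mathsf h_k=K\ln(2\sqrt K)$. By convexity, $\sum_k\exp(\mathsf h_k)\ge2K^{3/2}$. Therefore

$$\mathbb E[\mathcal R^T+\mathcal R_g^T]\ge\frac{IBMK^{3/2}}{3N}\ge\frac{BI\sqrt K}{12}\ge\frac1{24}\min\{\sqrt NBI,\sqrt{BIT}\}.$$

Some realization of the draws attains this bound, and the lower bound on $BI$ gives the first claim. For fixed usage, use the same construction with $K=1$. ∎

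### D. Proof of Theorem 3

The following problem is NP-complete [18]: given triples $S_1,\dots,S_r\subset\{1,\dots,N\}$, decide whether some $u\in\{0,1\}^N$ has $\sum_{i\in S_j}u_i=1$ for all $j$. We try each value $k\in\{1,\dots,N\}$ of $\sum_iu_i$.

Take $\Omega_i=[0,1]$ and $J_i=\frac12(x_i-2)^2$. In every round, draw the constraint function independently and uniformly from

$$G_0=\sum_ix_i-k,\qquad G_*=G_0+\sum_ix_i^2-k,\qquad G_j=G_0+\sum_{i\in S_j}x_i-1,$$

with constants divided equally among the players. All usage functions have slopes in $[1,3]$. A solution $u$ of weight $k$ makes every constraint bind. It is a $2$-GNE of every game, with $\lambda_i=(2-u_i)/g_{i,t}'(u_i)$.

Each $G$ satisfies $G(\mathbf 1)\ge0$. So any slack can be absorbed by raising strategies, with a gain of at least $1/3$ per unit. Hence $\Gamma_t+[g_t]_+\ge|g_t|/3$.

Suppose a solution of weight $k$ exists. Since $x_t$ is independent of the current draw, the assumed guarantee implies

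$$\mathbb E\,\frac1T\sum_t\sum_G|G(x_t)|\le3(r+2)N^{a+1}T^{-1/a}.$$

For a polynomially large $T$, this is at most $1/20$. With probability at least $1/2$, some played $x$ then has $\sum_G|G(x)|\le1/10$.

For this $x$, we have $\sum_ix_i(1-x_i)=2G_0-G_*\le1/5$. Rounding $x$ to $\{0,1\}^N$ therefore moves it by at most $2/5$. Also $|\sum_{i\in S_j}x_i-1|=|G_j-G_0|\le1/10$. The rounded vector is thus a solution. Solutions can be verified, so NP = RP. ∎

### E. Proof of Theorem 4

Write $f_t(x,\sigma)=\|\frac1N\sum_i\phi_{i,t}(x_i,\sigma)\|$. The maps $\phi_{i,t}$ are bounded by $C$ and are $C$-Lipschitz. We omit $t$ in the first two steps.

*Step 1: $e(x)\le C(f+1/N)$, where $f=f(x,\sigma)$.* The three components of $\phi$ show that $\|s(x)-\sigma\|$, $[\bar g(x)]_+$ and $\bar\rho^\Lambda(x,\sigma)$ are at most $f$. If $\gamma(\sigma)\ge0$, then $|\bar g(x)|\le f$, and we take $\lambda=\Lambda$ in (4).

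If $\gamma(\sigma)<0$, then $|\bar g(x)-\gamma(\sigma)|\le f$. Together with the third component, this gives $\frac1N\sum_i[g_i(\hat x_i)-g_i(x_i)]_+\le2f$. Moreover,

$$\rho_i^0(x_i,\sigma)\le h_i(x_i,\sigma)-h_i(\hat x_i,\sigma)+\frac CN\le\rho^\Lambda_i(x_i,\sigma)+\Lambda[g_i(\hat x_i)-g_i(x_i)]_++\frac CN.$$

Taking $\lambda=0$ in (4) completes the step.

*Step 2: $f(u,s(u))\le C/\sqrt N$ at a $\Lambda$-GNE $u$.* Put $\sigma=s(u)$. If $g(u)<0$ or $g_i(\hat x_i)\le g_i(u_i)$, Lemma 1 gives $h_i(u_i,\sigma)-h_i(\hat x_i,\sigma)\le C/N$. Strong convexity then gives $\|u_i-\hat x_i\|\le C/\sqrt N$.

This bounds the third component and shows that $\bar g(u)\le\gamma(\sigma)+C/\sqrt N$. If $g(u)=0$, it follows that $[-\gamma(\sigma)]_+\le C/\sqrt N$. If $g(u)<0$, then $|\bar g(u)-\gamma(\sigma)|\le C/\sqrt N$. In both cases the averaged second component is at most $C/\sqrt N$ in absolute value. The averaged first component is zero.

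*Step 3: summation.* The players sample independently given $\sigma$. By Step 1 and a variance bound, the conditional expectation of $e_t(x_t)$ is at most $C(\|v_t^\sigma\|+N^{-1/2})$.

Consider a window between restarts that begins in round $t_0$. Let $(x',\sigma')$ be net points nearest to $(u_{t_0},s(u_{t_0}))$. Apply Lemma 5, with rescaled losses, to each $p_i^{\sigma'}$ and average over $i$. Over the window, this gives

$$\sum_t\|v_t^{\sigma'}\|\le\sum_tf_t(x',\sigma')+C\sqrt{W\ln(2/\epsilon)}.$$

A second application of Lemma 5 compares the randomly drawn $\sigma$ with $\sigma'$, at an additive cost of the same order. By Step 2,

$$f_t(x',\sigma')\le C\big(\epsilon+N^{-1/2}+\|u_t-u_{t_0}\|/N\big).$$

There are at most $T/W+\Delta$ windows. Windows in the same residue class span disjoint time intervals, so the drift terms total at most $CW\Delta P(u)$. The first $\Delta$ rounds, before common random numbers arrive, cost at most $C\Delta$. Adding these bounds proves the theorem. ∎

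### F. Proof of Theorem 5

*Step 1: the GNE set.* The map $\bar r=\frac1N\sum_ir_{i,t}$ is continuous and takes values in the interval $s(\Omega)$. Its fixed points correspond to Nash equilibria of the game without the shared constraint. By strict monotonicity there is exactly one, $\sigma_t^0$. It follows that $\bar r(\sigma)<\sigma$ for $\sigma>\sigma_t^0$.

Monotonicity makes each cost convex in the player's own strategy. A GNE with slack is therefore the unconstrained equilibrium. A profile with a binding constraint is a GNE exactly when no player wishes to decrease its strategy, that is, when $x_i\le r_{i,t}(s(x))$ for all $i$. This forces $s(x)\le\sigma_t^0$. Combining the cases, with $r_t=(r_{i,t}(\sigma_t))_i$,

$$\mathcal X_t^*=\{x:\ \underline x\le x\le r_t,\ s(x)=\sigma_t\}.\tag{14}$$

Every such point is a $2L$-GNE: take $\lambda_i=[-H_{i,t}(x_i,\sigma_t)]_+$ if the constraint binds, and $\lambda_i=0$ otherwise. By Lemma 1 with $\Lambda=2L$, it suffices to bound the distances.

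*Step 2: a potential.* Put $\tilde u_t=u_t-\sigma_t\mathbf 1$. By (14), $\mathbf 1^\top\tilde u_t=0$ and $\tilde u_t\le\tilde r_t$. Omit $t$, and mark the updated state by $+$.

Since $0\le\beta_i\le Sw_i$, the vector $w^+$ is a probability vector and $S^+=S-\|\beta\|+\|\alpha\|\ge0$. Define

$$v_i=[\tilde u_i-a_i]_+,\qquad\Psi=\sum_iv_i(1-\ln\pi_i),\qquad\Phi=16\Psi+\|[a-\tilde u]_+\|.$$

If $\alpha_i>0$, then $a_i$ and $a_i^+$ are both at least $\tilde u_i$. It follows that, for every $i$,

$$v_i^+=v_i-\min\{v_i,\beta_i\},\qquad[a_i^+-\tilde u_i]_+\le[a_i-\tilde u_i]_++\beta_i-\alpha_i.$$

Suppose $\beta\ne0$, so that $S>0$. Because $\pi_i\ge w_i/2$,

$$\ln\frac{\pi_i^+}{\pi_i}\ge\ln\Big[\Big(1+\frac{\|\beta\|}{4S}\Big)\Big(1-\frac{\beta_i}{2Sw_i}\Big)\Big]\ge\frac{\|\beta\|}{8S}-\frac{\beta_i}{Sw_i}.$$

If $\beta_i>0$, then $\tilde u_i<z_i$, so $v_i\le Sw_i$. Hence $v_i\beta_i/(Sw_i)\le\min\{v_i,\beta_i\}$. Also $\sum_iv_i\ge S$. These facts give $\Psi^+\le\Psi-\|\beta\|/8$, which also holds when $\beta=0$. Therefore

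$$\Phi-\Phi^+\ge\|\alpha\|+\|\beta\|=\|[z-\tilde r]_+\|.$$

The potential is nonnegative. It is $C\ln(2N)$-Lipschitz in $\tilde u$, because $\pi_i\ge1/(2N)$. At the initial state it is at most $CN\ln(2N)$. Furthermore, $N|\sigma_t-\sigma_{t-\Delta}|\le\|u_t-u_{t-\Delta}\|$, so $\|\tilde u_t-\tilde u_{t-\Delta}\|\le2\|u_t-u_{t-\Delta}\|$. Telescoping on each residue class yields

$$\sum_t\|[z_t-\tilde r_t]_+\|\le C\Delta NP(u)\ln(2N).\tag{15}$$

*Step 3: the played profile.* For $t>\Delta$, let $x'$ be the vector in (9) that gives $x_t$ after clipping at $\bar x$. The scalar factor in its definition lies in $[0,1]$. Thus

$$s(x')=\sigma_{t-\Delta},\qquad\underline x\le x'\le\max\{\underline x,\ z_t+\sigma_{t-\Delta}\mathbf 1\}.$$

To reach the set (14), clip $x'$ at $r_t$ and then correct its sum inside the box $[\underline x,r_t]$. This moves it by at most $2\|[x'-r_t]_+\|+N|\sigma_t-\sigma_{t-\Delta}|$. Clipping at $\bar x$ does not increase the distance to (14). Hence

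$$\operatorname{dist}(x_t,\mathcal X_t^*)\le2\|[z_t-\tilde r_t]_+\|+3\|u_t-u_{t-\Delta}\|.$$

The first $\Delta$ rounds contribute at most $2N\Delta$. Summing over $t$ and using (15) completes the proof. ∎
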